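# How Far One Neutrality Bit Can Beat Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the constant neutrality model, one extra bit decides whether a search point is evaluated or placed on a layer of constant fitness. Doerr, Gnewuch, Hebbinghaus and Neumann gave a function on which this reduces the expected runtime of the (1+1) EA from exponential to $O(n^2\log n)$. Restarts also solve their function in polynomial time. We determine how far this is forced. Let $t\ge Cn^2\ln n$ for a suitable constant $C$. Among the functions on $n$ bits that the (1+1) EA with neutrality optimizes in expected time $t$, the largest cost of an optimally restarted (1+1) EA without neutrality is $\exp(\Theta(\min\{t/n^2,n\}))$. As in the original model, each algorithm uses the inverse of its string length as mutation rate. We show that a superpolynomial gap can only come from the resulting change from $1/n$ to $1/(n+1)$. Our examples are artificial functions that distinguish nearby mutation rates in asymptotically optimal time.

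## I. INTRODUCTION

Redundant encodings are often used in evolutionary algorithms in the hope that neutral mutations will carry the search away from local optima. Galván-López and Poli [6, 7] studied a simple model of this idea experimentally. It appends one bit to a string of length $n$, and all strings in which this bit is set receive the same fitness.

Doerr, Gnewuch, Hebbinghaus and Neumann [1] analyzed the (1+1) EA in this model. They showed that a low layer is harmless on OneMax, that a high layer is harmful there, and that certain trap functions remain hard. Their positive result concerns a function PEAK. Without neutrality, its optimization time is exponential with probability $1-o(1)$. With a suitable layer, the expected time is $O(n^2\log n)$. Later work has given precise runtimes on plateaus [3] and has treated neutrality based on majority votes [4].

On PEAK, a run without neutrality still succeeds quickly with probability $\Omega(n^{-1/2})$, so restarts are efficient too. We ask whether a better example exists, one on which neutrality gives expected polynomial time and restarts do not.

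The answer changes exactly at the runtime proved for PEAK. If the expected time with neutrality is $O(n^2\log n)$, then restarts without neutrality need polynomial time, for every function and every layer value. For every time bound $\omega(n^2\log n)$ this is false, and with expected time $O(n^3)$ the gap can be exponential. Theorem 12 gives the whole trade-off up to constant factors in the exponent.

The reason lies in a detail of the model. The extra bit changes the mutation rate from $1/n$ to $1/(n+1)$. We show that restarts can always replace the layer itself at polynomial cost, but that a fitness function can detect this change of rate. More generally, for rates within a factor $1\pm n^{-1/2}$ of $1/n$, we can prescribe the efficient rates arbitrarily, to any inverse polynomial resolution. As a consequence, even a layer below all fitness values can be exponentially helpful or harmful.

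Larger changes of the mutation rate are known to matter. Jansen and Wegener [11] gave a function that requires a rate of order $(\log n)/n$. On monotone functions, increasing the rate by a constant factor can make the runtime exponential [2, 14]. Closest to our construction is the function NeedHighMut of Rajabi and Witt [15], on which an increase by a constant factor turns exponential into polynomial time. Kelley [12, 13] showed that optimal rates can approximate any $c/n$ with $c\ge1$ and any constant in $(0,1)$, and Wang [17] studied the sign of the derivative of the runtime with respect to the rate. The separations in these works concern rates that differ by at least a constant factor. We need the factor $1+1/n$, and we need to detect it in optimal time.

Our construction borrows two ideas. The competition between one-bit and two-bit mutations comes from [15], which builds on a technique of Witt [18]. Guiding the algorithm through a long sequence of easy tasks follows long path functions [10] and the monotone functions of [2, 14]. We use the competition as a slightly biased coin, and we let the fitness function toss it repeatedly and count the outcomes.

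Section II introduces the model and three general lemmas. Section III proves the limit on the benefit of neutrality. Section IV analyzes the coin, and Section V builds it into a fitness function. Section VI derives the matching examples, and Section VII concludes.

## II. MODEL AND RESTARTS

We maximize a function $f:\{0,1\}^n\to\mathbb R$. Let $m=n+1$ and fix a value $f_{layer}<\max f$. Following [1], the extension $f^*:\{0,1\}^m\to\mathbb R$ is given by
$$f^*(y,0)=f(y),\qquad f^*(y,1)=f_{layer}.$$

**Algorithm 1:** (1+1) EA with mutation rate $p$

1. Choose a string $x$ uniformly at random.
2. Repeat: obtain $x'$ by flipping the bits of $x$ independently with probability $p$, and replace $x$ by $x'$ unless $x'$ has smaller fitness.

Let $T_p$ be the number of mutation steps until this algorithm first creates an optimum of $f$. Let $T^*$ be the corresponding time on $f^*$ with rate $1/m$. As in [1], we compare $T^*$ with $T_{1/n}$.

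A *restart strategy* runs independent copies of the (1+1) EA on $f$ with rate $1/n$. It may start, suspend, resume and abandon copies based on everything it has observed, and it may be tailored to $f$. Let $R(f)$ be the infimum, over all such strategies, of the expected number of evaluations until an optimum is found.

Throughout, $n$ is sufficiently large and all hidden constants are absolute. We write $|y|$ for the number of ones of $y$, $H$ for Hamming distance, and $\Phi$ for the standard normal distribution function. We use three standard results.

- *Hoeffding's inequality* [9]. A sum of $k$ independent 0/1 variables exceeds its mean by at least $\varepsilon k$ with probability at most $e^{-2k\varepsilon^2}$. The same holds for downward deviations.
- *Additive drift* [8]. If a nonnegative function of a finite Markov chain starts at $X_0$ and decreases in expectation by at least $c>0$ per step until it is zero, then this takes at most $X_0/c$ steps in expectation.
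- *The Berry–Esseen theorem* [5]. Take a sum of $O(n)$ independent variables with bounded third absolute moments and total variance $\Theta(n)$. After standardization, its distribution function is within $O(n^{-1/2})$ of $\Phi$.

**Lemma 1:** For every integer $k\ge0$ we have $R(f)\le (k+1)/\mathrm{Prob}(T_{1/n}\le k)$. In particular, $R(f)\le2^n$. If $\mathrm{Prob}(T_{1/n}\le e^s)\le e^{-s}$, then $R(f)\ge e^s/4$.

*Proof:* For the upper bounds, restart after every $k$ steps. For the lower bound, success within $e^s/2$ evaluations requires that one of the first $\lfloor e^s/2\rfloor$ copies has optimization time at most $e^s$. This has probability at most $1/2$. ∎

The next lemma removes the layer but keeps the rate $1/m$. It rests on the invariance of the uniform distribution, as do Lemmas 1 and 2 of [1].

**Lemma 2:** For every integer $k\ge1$,
$$\mathrm{Prob}(T^*\le k)\le \frac12+\frac k2\,\mathrm{Prob}(T_{1/m}\le k).$$

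*Proof:* Condition on the event, of probability $1/2$, that the neutrality bit is set initially. Let $\Lambda=\{x:f^*(x)=f_{layer}\}$. The algorithm stays in $\Lambda$ until it creates a point $(y,0)$ with $f(y)>f_{layer}$.

Mutation probabilities are symmetric, and rejections affect only diagonal entries. So the transitions within $\Lambda$ form a symmetric matrix whose row and column sums are at most 1. Initially every point of $\Lambda$ has probability at most $2^{-n}$, and by induction this holds at all times. By the symmetry of mutation again, the probability of moving from $\Lambda$ to a given point $(y,0)$ in a given step is at most $2^{-n}$.

Afterwards, steps that flip the neutrality bit are rejected, and the others are steps of the (1+1) EA on $f$ with rate $1/m$. The conditional probability of $T^*\le k$ is therefore at most
$$\sum_y k2^{-n}\,\mathrm{Prob}(T_{1/m}\le k\mid\text{start in }y)=k\,\mathrm{Prob}(T_{1/m}\le k).\qquad∎$$

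To change the rate, we use a standard argument from hypothesis testing (see, e.g., [16]).

**Lemma 3:** For $p,q\in(0,1)$ and every integer $k\ge0$,
$$\mathrm{Prob}(T_p\le k)^2\le \mathrm{Prob}(T_q\le k)\,\exp\left(\frac{nk(p-q)^2}{q(1-q)}\right).$$

*Proof:* Success within $k$ steps is determined by the initial point and $nk$ independent decisions whether to flip a bit. Under rate $q$, the likelihood ratio of one decision has second moment
$$\frac{p^2}{q}+\frac{(1-p)^2}{1-q}=1+\frac{(p-q)^2}{q(1-q)}.$$
Apply the Cauchy–Schwarz inequality to the indicator of success and the product of the $nk$ ratios. ∎

## III. LIMITS OF NEUTRALITY

The three lemmas give a lower bound on the success probability without neutrality.

**Theorem 4:** Let $f$ and $f_{layer}<\max f$ be arbitrary, and let $E(T^*)\le t$ with $t\ge1$. Then
$$\mathrm{Prob}(T_{1/n}\le4t)\ge\frac{e^{-4t/n^2}}{64t^2}\qquad\text{and}\qquad R(f)=O\big(t^3e^{4t/n^2}\big).$$

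*Proof:* Let $k=\lfloor4t\rfloor$. Markov's inequality gives $\mathrm{Prob}(T^*\le k)\ge3/4$, so Lemma 2 yields
$$\mathrm{Prob}(T_{1/m}\le k)\ge\frac1{2k}.\tag{1}$$
For $p=1/m$ and $q=1/n$ we have
$$\frac{(p-q)^2}{q(1-q)}=\frac1{(n+1)^2(n-1)}\le\frac1{n^3}.$$
Lemma 3 gives $\mathrm{Prob}(T_{1/n}\le k)\ge e^{-k/n^2}/(4k^2)$, and Lemma 1 gives the bound on $R(f)$. ∎

Thus no example with expected time $O(n^2\log n)$ can improve the failure probability $1-o(1)$ of [1, Theorem 8] beyond $1-n^{-O(1)}$.

By (1), restarts with rate $1/m$ would need only $O(t^2)$ evaluations. An example that beats restarts superpolynomially must therefore distinguish the rates $1/n$ and $1/m$. To match Theorem 4, it must reach error probability $e^{-s}$ within $O(n^2s)$ steps.

## IV. ANALYSIS OF A NEUTRAL RACE

In this section we construct a coin whose toss takes $O(n)$ steps and whose bias changes by $\Omega(n^{-1/2})$ when the rate changes by $n^{-2}$. Two blocks of bits drift neutrally toward thresholds. One of them must keep even parity, so it moves only when several of its bits flip together. Its speed relative to the other block therefore grows with the mutation rate.

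Let
$$I=\left[\frac{1-n^{-1/2}}n,\ \frac{1+n^{-1/2}}n\right],\qquad \ell=16\lfloor n/96\rfloor.$$
The blocks are $U,V\in\{0,1\}^\ell$. Their thresholds are $\theta_U=\ell/4$ and an integer $\theta_V\in(\ell/8,\ell/4]$, which we fix below independently of $p$. Put
$$d_U=|U|-\theta_U,\qquad d_V=|V|-\theta_V,\qquad g=\max\{0,d_U,d_V\},$$
and define
$$\begin{aligned}
W&=\{(U,V): |V|\text{ is even and }\min\{d_U,d_V\}\le0\},\\
W_0&=\{(U,V):|U|=|V|=\ell/8\},\\
Z_0&=\{(U,V)\in W:d_U\ge\ell/8\},\\
Z_1&=\{(U,V)\in W:d_V\ge\ell/8\}.
\end{aligned}$$
The subsets $W_0,Z_0,Z_1$ of $W$ have pairwise distance at least $\ell/8$.

The *race* is the following Markov chain on $W$. A step flips each bit with probability $p$, conditioned on an even number of flips in $V$. The result is accepted if it lies in $W$ and $g$ has not decreased.

The race is *decided* at the first time $\tau$ with $g\ge\ell/16$. Its *outcome* is 0 if $d_U>0$ at that time, and 1 if $d_V>0$. Let $\pi(p)$ be the probability of outcome 1 when starting in $W_0$. By symmetry it is the same for all points of $W_0$.

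**Lemma 5:** For $p=(1+o(1))/n$, the race reaches $Z_0\cup Z_1$ from any point of $W$ in expected time $O(n)$. In particular, $E(\tau)=O(n)$.

*Proof:* We have $p\ell=1/6+o(1)$. While $g=0$, we have $|U|\le\ell/4$, so the expected number of ones of $U$ that flip is at most $p\ell/4<0.05$. With probability at least $(3\ell/4)p(1-p)^{2\ell}>0.08$, one zero of $U$ and no other bit flips, and such a step is accepted. Consider the potential that equals $\theta_U+1-|U|$ while $g=0$ and is zero otherwise. It decreases by at least $0.03$ in expectation. Hence $g>0$ holds after $O(n)$ expected steps.

While $0<g<\ell/8$, the block above its threshold has at most $3\ell/8$ ones. With probability $\Omega(1)$, exactly two of its zeros and no other bits flip, which increases $g$. Since $g$ never decreases, the claim follows. ∎

We next describe mutation in another way. Put $a=-(\ell/2)\ln(1-2p)$. Apply to a block a Poisson number, with mean $a$, of *single flips* at independent uniform positions. Then the bits change independently, each with probability $(1-e^{-2a/\ell})/2=p$. For $V$ we condition the Poisson number to be even, which changes its mean to $\beta(a)=a\tanh a$.

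Let $a_0=1/6+o(1)$ be the value of $a$ at $p=1/n$. Define $u$ by $a=a_0e^{u/\sqrt n}$, and write $F(u)=\pi(p)$. For $p\in I$ we have
$$|u|\le2\qquad\text{and}\qquad \frac{du}{dp}=(1+o(1))\,n^{3/2}.\tag{2}$$
All estimates below are uniform in $|u|\le3$.

For $\ell/8\le\theta\le\ell/4$, let $K(\theta)$ be the number of single flips that a block without selection needs to get from $\ell/8$ ones to $\theta$ ones. It is a sum of $\theta-\ell/8$ independent passage times from some weight $w$ to $w+1$. Up to weight $\ell/4$, a single flip goes upward with probability at least $3/4$. Comparison with a biased random walk shows that the passage times have means in $[1,2]$ and bounded third moments. Their variances are $\Omega(1)$, because the first flip goes downward with probability between $1/8$ and $1/4$.

Put $t_0=E(K(\theta_U))/a_0=\Theta(n)$. We choose $\theta_V$ as the least integer with $E(K(\theta_V))\ge\beta(a_0)t_0$. Since $\beta(a_0)<a_0$, we have $\theta_V\le\theta_U$. Moreover,
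$$\theta_V-\ell/8=\Theta(n),\qquad E(K(\theta_V))=\beta(a_0)t_0+O(1).$$

**Lemma 6:** There is a positive $\kappa=\Theta(1)$, independent of $u$, such that $F(u)=\Phi(\kappa u)+o(1)$ for $|u|\le3$.

*Proof:* We first consider the *free* process, which starts in $W_0$ and accepts all steps. In it the two blocks are independent. For $X\in\{U,V\}$, let $\sigma_X$ be the step during which a single flip first takes $X$ to weight $\theta_X$.

Let $S_k$ be the number of single flips applied to $U$ in the first $k$ steps. It is independent of the passage time $K(\theta_U)$ of this block, and $\sigma_U\le k$ holds exactly if $S_k-K(\theta_U)\ge0$. Put $\rho=t_0/n$ and $k=\lfloor t_0+x\sqrt n\rfloor$ for bounded $x$. Then $S_k-K(\theta_U)$ has mean
$$ak-a_0t_0=a_0\sqrt n\,(x+\rho u)+O(1).$$
Its variance is $(1+o(1))na_0^2v_U$ for some $v_U=\Theta(1)$ that does not depend on $x$ or $u$. The Berry–Esseen theorem gives
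$$\mathrm{Prob}(\sigma_U\le t_0+x\sqrt n)=\Phi\left(\frac{x+\rho u}{\sqrt{v_U}}\right)+o(1).$$
With $\eta=2a_0/\sinh(2a_0)=\Theta(1)$ we have
$$\beta(a)=\beta(a_0)\big(1+(1+\eta)u/\sqrt n+O(1/n)\big).$$
The same argument therefore gives, for some $v_V=\Theta(1)$,
$$\mathrm{Prob}(\sigma_V\le t_0+x\sqrt n)=\Phi\left(\frac{x+(1+\eta)\rho u}{\sqrt{v_V}}\right)+o(1).$$
By independence, the distribution function of $(\sigma_U-\sigma_V)/\sqrt n$ is within $o(1)$ of that of a normal variable with mean $\eta\rho u$ and variance $v_U+v_V$. With $\kappa=\eta\rho/\sqrt{v_U+v_V}$ we obtain
$$\mathrm{Prob}(\sigma_V<\sigma_U)=\Phi(\kappa u)+o(1),\qquad \mathrm{Prob}(|\sigma_U-\sigma_V|\le n^{1/3})=o(1).\tag{3}$$

It remains to show that the block that arrives first wins the race with probability $1-o(1)$. Call this block $X$ and the other one $Y$. Call a step *large* if it applies more than $\ln n$ single flips. A step is large with probability $n^{-\omega(1)}$.

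For either block, the expected number of steps between first coming within $\lceil n^{1/4}\rceil$ of its threshold and reaching it is $O(n^{1/4})$. Indeed, $O(n^{1/4})$ single flips are needed in expectation, and each step supplies at least one with probability $\Omega(1)$. By Markov's inequality and (3), with probability $1-o(1)$ we have $d_Y<-n^{1/4}$ up to and including step $\sigma_X$. In this case the race driven by the same flips has rejected nothing so far. Hence, with probability $1-o(1)$, at the stopping time $\min\{\sigma_U,\sigma_V\}$ the race is in a state with
$$|d_X|\le\ln n,\qquad d_Y<-n^{1/4}.$$

Start from such a state and consider the next $\lceil n^{1/5}\rceil$ steps, stopping at a large step if one occurs. During this phase $|X|\le\ell/3$, and every proposal that is not large has $d_Y<0$. Let $\Delta$ be the proposed change of $|X|$ in a step. All bits of $X$ flip with the same probability $p'=\Theta(1/n)$. Conditional on the past, we thus have $E(\Delta)=p'(\ell-2|X|)=\Omega(1)$ and $E(\Delta^2)=O(1)$.

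A proposal that is not large is rejected only if $\Delta<0$, so the actual change is at least $\Delta$. The sum of the centered variables $\Delta$ is a martingale with variance $O(n^{1/5})$. By Chebyshev's inequality, with probability $1-o(1)$ the phase has no large step and ends with $d_X>\ln n$.

Now $g=d_X$, and $g$ never decreases. The other block can take the lead only if $d_X$ falls to zero or below in one step, which must then be large. By Lemma 5, with probability $1-o(1)$ the race is decided within $n^2$ further steps, none of which is large. Thus $X$ wins with probability $1-o(1)$, and (3) proves the lemma. ∎

The rates $1/n$ and $1/m$ differ by only about $n^{-1/2}$ in the parameter $u$, so the error term in Lemma 6 is too large for our purpose. We remove it by bounding a second derivative.

**Lemma 7:** There is a constant $c_0>0$ such that $|\pi(p)-\pi(q)|\ge c_0n^{3/2}|p-q|$ for all $p,q\in I$.

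*Proof:* For an integer $k\ge n^2$, let $\mathcal E$ be the event that $\tau\le k$ and the outcome is 1. Put $F_k(u)=\mathrm{Prob}(\mathcal E)$. Lemma 5 gives $|F_k-F|=O(n/k)$.

Let $\lambda=\ln a$. One step applies $i$ single flips to $U$ and an even number $j$ to $V$ with probability
$$\frac{e^{(i+j)\lambda-\psi(\lambda)}}{i!\,j!},\qquad \psi(\lambda)=e^\lambda+\ln\cosh e^\lambda .$$
The distribution of the positions does not depend on $\lambda$. The number $i+j$ has mean $\psi'$ and variance $\psi''=O(1)$.

Let $M_t$ be the number of single flips in the first $t$ steps minus $t\psi'$. The event $\mathcal E$ depends only on the first $k$ steps, and differentiating their joint distribution twice gives
$$\frac{d^2F_k}{d\lambda^2}=E\big(\mathbf 1_{\mathcal E}\,(M_k^2-k\psi'')\big).$$
The process $M_t^2-t\psi''$ is a martingale, and $\mathcal E$ is determined at the bounded stopping time $\tau'=\min\{\tau,k\}$. By optional stopping, the right-hand side equals $E(\mathbf 1_{\mathcal E}(M_{\tau'}^2-\tau'\psi''))$. Its absolute value is at most
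$$E(M_{\tau'}^2)+\psi''E(\tau')=2\psi''E(\tau')=O(n).$$
Since $\lambda=\ln a_0+u/\sqrt n$, there is a constant $C_1$ with $|F_k''(u)|\le C_1$ for all $k\ge n^2$ and $|u|\le3$.

By Lemma 6 there is a constant $c_1>0$ such that, for $|u|\le2$ and $0<h\le1$,
$$F_k(u+h)-F_k(u)\ge c_1h-o(1),$$
uniformly in $k$. Taylor's theorem gives $F_k'(u)\ge c_1-C_1h/2-o(1)/h$. With the constant $h=\min\{1,c_1/C_1\}$, we get $F_k'(u)\ge c_1/3$ on $[-2,2]$.

Integrating and letting $k\to\infty$ shows $F(u')-F(u)\ge c_1(u'-u)/3$ for $-2\le u\le u'\le2$. Now apply (2). ∎

## V. PROGRAM FUNCTIONS

We now define functions on which the (1+1) EA tosses this coin repeatedly and acts on the outcomes. Storing an outcome and preparing the next toss must take only $O(n)$ steps. For this reason data are stored as Hamming balls, which avoids waiting for the last few wrong bits.

A *program* is a directed acyclic graph with at most $e^{\ell/32}$ nodes and the following properties.

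- There is one sink $v_{end}$. Every other node $v$ has successors $v[0]$ and $v[1]$, which may coincide.
- There is a start node $v_0$ with $v_0[0]=v_0[1]=:v_1$.
- Every node has a color in $\{0,1\}$, and the color changes along each arc.

The *execution* at rate $p$ is the random path from $v_0$ to $v_{end}$ that moves from $v$ to $v[1]$ with probability $\pi(p)$ and to $v[0]$ otherwise, independently at each node.

Assign words $c(v)\in\{0,1\}^\ell$ of pairwise distance at least $\ell/4$ to the nodes. The greedy Gilbert–Varshamov construction provides them, since a ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}$ of all words. Let $B(v)$ be the ball of radius $\ell/16$ around $c(v)$. Different balls have distance at least $\ell/8$.

We divide $x\in\{0,1\}^n$ into six blocks of length $\ell$ and fewer than 96 remaining bits. The blocks are a guard $G$, a pointer $P$, two registers $Q_0,Q_1$, and the blocks $U,V$ of the race. Let $P_i$ be the number of bits of $P$ that equal $i$. For a node $v$ of color $i$ and a successor $w$, define the conditions
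$$\begin{aligned}
\mathrm{At}(v)&:\quad Q_i\in B(v)\text{ and }P_i\ge3\ell/4,\\
\mathrm{Arc}(v,w)&:\quad Q_i\in B(v)\text{ and }Q_{1-i}\in B(w).
\end{aligned}$$
The pointer tells which register holds the current node, so that the other register can be rewritten safely.

The function consists of *stages*, each with a region and an integer score. There are three initial stages.

| Stage | Region | Score |
|---|---|---|
| init₁ | all $x$ | $-\lvert G\rvert$ |
| init₂ | $\lvert G\rvert\le5\ell/8$ | minus the distance from $x$ to the region of init₃ |
| init₃ | $\mathrm{Arc}(v_0,v_1)$, $P_0=\ell/2$ | $\lvert G\rvert$ |

The remaining stages are the *main stages*. **All their regions also require $|G|\ge3\ell/4$.** Below, $v\ne v_{end}$ is a node of color $i$, $b\in\{0,1\}$, and $w$ is a successor of $v$.

| Stage | Region | Score |
|---|---|---|
| toss$(v)$ | $\mathrm{At}(v)$, $(U,V)\in W$ | $g$ |
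| write$(v,b)$ | $\mathrm{At}(v)$, $(U,V)\in Z_b$ | $-H(Q_{1-i},c(v[b]))$ |
| leave$(v,b)$ | $\mathrm{Arc}(v,v[b])$, $(U,V)\in Z_b$, $P_i\ge\ell/2$ | $P_{1-i}$ |
| reset$(v,w)$ | $\mathrm{Arc}(v,w)$, $P_i=\ell/2$ | $-H((U,V),W_0)$ |
| enter$(v,w)$ | $\mathrm{Arc}(v,w)$, $(U,V)\in W_0$, $P_i\le\ell/2$ | $P_{1-i}$ |
| final | $\mathrm{At}(v_{end})$ | $-H(x,x^{opt})$ |

Here $x^{opt}$ is a fixed string with $G=1^\ell$, $P=j^\ell$ and $Q_j=c(v_{end})$, where $j$ is the color of $v_{end}$.

We give the stages distinct ranks $1,2,\dots$. The initial stages come first, in their order. Then we go through the nodes $v\ne v_{end}$ in topological order and list the at most nine stages of each node in the order of the table. The final stage comes last.

The *stage of $x$* is the stage of highest rank whose region contains $x$. Using its rank and score, we define
$$\mathrm{PROG}(x)=3n\cdot\text{rank}+\text{score}(x).$$
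Scores have absolute value at most $n$. Hence a higher rank always means higher fitness, all values exceed $n$, and $x^{opt}$ is the unique optimum.

**Lemma 8:** Let $p\in I$. From any point, the (1+1) EA on PROG leaves a stage other than the final one in expected time $O(n)$. From the final stage it reaches the optimum in expected time $O(n\log n)$.

*Proof:* A point does not lie in any region of higher rank than its stage. This has the following consequences.

- In init₁ we have $|G|>5\ell/8$.
- In init₂ a register lies outside its target ball, or $P_0\ne\ell/2$.
- In init₃ we have $|G|<3\ell/4$, as otherwise the point lies in the region of reset$(v_0,v_1)$.
- In write$(v,b)$ we have $Q_{1-i}\notin B(v[b])$.
- In leave$(v,b)$ we have $P_i>\ell/2$.
- In reset$(v,w)$ we have $(U,V)\notin W_0$.
- In enter$(v,w)$ we have $P_i>\ell/4$, as otherwise the point lies in the region of toss$(w)$ or of the final stage.

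In each case, at least $\ell/16$ one-bit mutations stay in the region and increase the score. One of them occurs with probability $\Omega(1)$. The score takes $O(n)$ values and does not decrease within a stage, so the stage is left in expected time $O(n)$.

For toss$(v)$, call a step *effective for $v$* if the offspring satisfies $\mathrm{At}(v)$ and $|G|\ge3\ell/4$, and an even number of bits of $V$ flip. In this stage a step is effective with probability at least $(1-p)^n=\Omega(1)$. Blocks mutate independently, so an effective step mutates $(U,V)$ exactly as the race does. Until the stage is left, effective steps follow the acceptance rule of the race and all other steps are rejected. The stage is left at the latest when the race reaches $Z_0\cup Z_1$, so Lemma 5 applies.

In the final stage, each one-bit mutation toward $x^{opt}$ stays in the region and is an improvement. The expected time is at most $\sum_{j=1}^nO(n/j)=O(n\log n)$. ∎

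**Lemma 9:** Let $p\in I$, and let $L$ be the number of nodes of the execution at rate $p$. On PROG we have
$$E(T_p)=O\big(n\,E(L)+n\log n\big)$$
and, for every $k$,
$$\mathrm{Prob}(T_p<k)\le\mathrm{Prob}(L<k+2)+2e^{-\ell/32}.$$

*Proof:* Call a step *long* if it flips at least $\ell/16$ bits, and *short* otherwise. A step is long with probability at most $(np)^{\ell/16}/(\ell/16)!=n^{-\Omega(n)}$. There are $O(e^{\ell/32})$ stages, so Lemma 8 gives $E(T_p)=e^{O(n)}$. The expected number of long steps up to time $T_p$ is therefore $n^{-\Omega(n)}$.

Call the run *regular* if it has no long step up to time $T_p$ and starts with $|G|\le5\ell/8$. By Hoeffding's inequality, it is irregular with probability at most $2e^{-\ell/32}$. A regular run starts in init₂ or init₃.

We first determine which changes of stage a short step can make. The following pairs of regions have distance at least $\ell/8$.

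1. The region of init₂ and any main region, because of $G$.
2. Regions requiring $\mathrm{At}(v)$ and $\mathrm{At}(v')$ with $v\ne v'$. They differ in a register if the colors agree, and in the pointer otherwise.
3. Regions requiring Arc for different arcs. They differ in a register, since $(v,w)$ and $(w,v)$ cannot both be arcs.
4. A region requiring $\mathrm{At}(v')$ and one requiring $\mathrm{Arc}(v,w)$, unless $v'=v$ and the latter is a leave region, or $v'=w$ and the latter is an enter region. They differ in a register if $v'\notin\{v,w\}$, and in the pointer otherwise.
5. Regions requiring different sets among $W_0,Z_0,Z_1$.

The rank never decreases. So a short step can lead from init₂ only to init₃, and from init₃ only to a leave, reset or enter stage of $v_0$. Among the main stages it can make only the changes
$$\mathrm{toss}(v)\to\mathrm{write}(v,b)\to\mathrm{leave}(v,b)\to\mathrm{reset}(v,v[b])\to\mathrm{enter}(v,v[b])\to\mathrm{toss}(v[b]),$$
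where the write stage may be skipped and toss$(v_{end})$ stands for the final stage. A regular run thus follows a path of the program and visits the toss stage of every inner node of that path.

Next we couple this path with the execution. Suppose that the run, regular so far, reaches enter$(v,w)$ with $w\ne v_{end}$. In the absence of long steps, it stays in this stage until the first step that is effective for $w$, and $(U,V)$ stays in $W_0$. Start a race at the value of $(U,V)$ just before that step. Drive it by the mutations of $(U,V)$ in the effective steps until it is decided. If a long step occurs first, use it too if it is effective, and then complete this race and the execution with fresh randomness. If the initial point already makes the run irregular, generate the whole execution with fresh randomness.

Whether a step is used depends only on the past, the mutations outside $(U,V)$, and the parity of the mutation of $V$. So, conditional on everything before its start, the race has exactly the law defined in Section IV. Its outcome $b$ equals 1 with probability $\pi(p)$. The successive outcomes therefore define an execution.

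In a regular run, the first effective step yields a pair in $W$, since $d_U$ remains negative. Both the race and the algorithm accept it, and the stage becomes toss$(w)$. While $g<\ell/16$, no short step reaches $Z_0\cup Z_1$. Hence the algorithm stays in this stage and agrees with the race until the race is decided.

From then on, the winning block exceeds its threshold by at least $\ell/16$ for as long as the stage lasts. Handing the lead to the other block, or reaching $Z_{1-b}$, would require this excess to fall to zero or below in one step. So the next stage is write$(w,b)$ or leave$(w,b)$. This shows that a regular run follows the execution.

A regular run therefore takes at least $L-2$ steps, which proves the second claim. It also visits at most $9L+4$ stages. An irregular run visits $O(e^{\ell/32})$ stages and so contributes $O(1)$ to the expected number of stages visited. Lemma 8 now gives the first claim. ∎

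## VI. NEUTRALITY BEATS RESTARTS

We use a program that estimates $\pi(p)$ and takes a long detour unless the estimate fits one of the desired rates.

**Theorem 10:** Let $\ln n\le s\le n/1000$, let $e^{-n/1000}\le\delta\le n^{-1/2}$, and let $A\subseteq I$ be arbitrary. There is a function on $\{0,1\}^n$ with a unique optimum and all values larger than $n$ such that

1. $E(T_p)=O(s/\delta^2)$ for every $p\in A$, and
2. $\mathrm{Prob}(T_q\le e^s)\le e^{-s}$ for every $q\in I$ at distance at least $\delta/n$ from $A$.

*Proof:* Put $\varepsilon=c_0\delta\sqrt n/3$ and $N=\lceil s/\varepsilon^2\rceil=O(s/(\delta^2n))$. Let $D$ be the least even integer larger than $e^s$.

Besides $v_0$ and $v_{end}$, the program has counting nodes $(i,j)$ for $0\le j\le i\le N$ and a detour $y_1\to\dots\to y_D\to v_{end}$. We set $v_1=(0,0)$ and $(i,j)[b]=(i+1,j+b)$ for $i<N$. Both successors of $(N,j)$ are $v_{end}$ if
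$$|j/N-\pi(p)|\le\varepsilon\quad\text{for some }p\in A,$$
and both are $y_1$ otherwise.

Modulo 2, give $v_0$ the color 1, $(i,j)$ the color $i$, $y_k$ the color $N+k$, and $v_{end}$ the color $N+1$. The number of nodes is $O(N^2+D)=O(e^{4n/1000})$, which is below $e^{\ell/32}$. So this is a program, and we take its function PROG.

Consider the execution at any rate $r\in I$, and let $(N,j)$ be its last counting node. Hoeffding's inequality gives
$$\mathrm{Prob}(|j/N-\pi(r)|>\varepsilon)\le2e^{-2s}.\tag{4}$$

At a rate $p\in A$, the detour is taken with probability at most $2e^{-2s}$. Hence $E(L)\le N+3+2e^{-2s}D=O(N)$. Lemma 9 gives $E(T_p)=O(nN+n\log n)$, which is $O(s/\delta^2)$ because $s/\delta^2\ge n\ln n$.

Now let $q\in I$ have distance at least $\delta/n$ from $A$. By Lemma 7, $|\pi(q)-\pi(p)|\ge3\varepsilon$ for all $p\in A$. By (4), the detour is taken with probability at least $1-2e^{-2s}$, and then $L\ge D+2$. Lemma 9 with $k=D$ gives
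$$\mathrm{Prob}(T_q\le e^s)\le2e^{-2s}+2e^{-\ell/32}\le e^{-s}.\qquad∎$$

The time bound $O(s/\delta^2)$ is optimal whenever it is below $e^s/2$. To see this, let $p,q\in I$ with $|p-q|=\delta/n$. Suppose that some function has $E(T_p)\le t\le e^s/2$ and $\mathrm{Prob}(T_q\le e^s)\le e^{-s}$. Lemma 3 with $k=\lfloor2t\rfloor$ gives $1/4\le\exp(-s+3t\delta^2)$, and hence $t=\Omega(s/\delta^2)$.

We return to the neutrality model. The next theorem covers in particular all layer values $cn$ with $0<c<1$, the range considered in [1].

**Theorem 11:** There is a constant $C$ with the following property. For every $s$ with $\ln n\le s\le n/1000$ there is a function $f$ with a unique optimum such that, for all $f_{layer}\le n$,
$$E(T^*)\le Cn^2s,\qquad \mathrm{Prob}(T_{1/n}\le e^s)\le e^{-s},\qquad R(f)\ge e^s/4.$$

*Proof:* Apply Theorem 10 with $A=\{1/m\}$ and $\delta=1/m$. Since $1/n-1/m=\delta/n$, the second claim holds, and Lemma 1 gives the third.

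The layer lies below all values of $f$. A run that starts on it accepts every offspring until the neutrality bit flips, which takes $m$ steps in expectation. The first $n$ bits are then uniformly distributed, as they are in a run that starts off the layer. Afterwards, steps that flip the neutrality bit are rejected, and the others form a run on $f$ with rate $1/m$. Therefore
$$E(T^*)\le m+\frac{m}{m-1}\,E(T_{1/m})=O(n^2s).\qquad∎$$

For $s=n/1000$, neutrality gives expected time $O(n^3)$, while every restart strategy without it needs $e^{\Omega(n)}$ evaluations. Combining the examples with Theorem 4 gives our main result.

**Theorem 12:** Let $\Gamma_n(t)$ be the supremum of $R(f)$ over all $f:\{0,1\}^n\to\mathbb R$ such that $E(T^*)\le t$ for some $f_{layer}<\max f$. For $t\ge Cn^2\ln n$,
$$\Gamma_n(t)=\exp\big(\Theta(\min\{t/n^2,\,n\})\big).$$
In particular, $\Gamma_n(t(n))$ is polynomially bounded if and only if $t(n)=O(n^2\log n)$.

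*Proof:* Lemma 1 gives $\Gamma_n(t)\le2^n$. For $Cn^2\ln n\le t\le n^3$, Theorem 4 gives $\ln\Gamma_n(t)\le4t/n^2+O(\log n)=O(t/n^2)$. The lower bound is Theorem 11 with $s=\min\{t/(Cn^2),n/1000\}$. The last statement follows because $\Gamma_n$ is nondecreasing. ∎

Other choices of $A$ give two further examples. The first shows that the harmlessness of a low layer on OneMax [1, Theorem 3] does not extend to all functions. The second concerns *non-coding bits*, which the fitness function ignores.

**Corollary 13:** Let $s=n/1000$.

1. There is a function with all values larger than $n$ and $E(T_{1/n})=O(n^3)$ such that $\mathrm{Prob}(T^*\le e^s)\le e^{-s}$ for all $f_{layer}\le n$.
2. For every $J\subseteq\{0,\dots,\lfloor\sqrt n\rfloor\}$ there is a function on $n$ bits with the following property. Append $r\le\sqrt n$ non-coding bits and use the rate $1/(n+r)$. If $r\in J$, the expected optimization time is $O(n^3)$. If $r\notin J$, the optimization time exceeds $e^s$ with probability at least $1-e^{-s}$.

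*Proof:* For the first claim, use Theorem 10 with $A=\{1/n\}$ and $\delta=1/m$. By the description of the run in the proof of Theorem 11, $T^*$ stochastically dominates $T_{1/m}$.

For the second claim, the optimization time is distributed as $T_{1/(n+r)}$. These rates lie in $I$ and have pairwise distance at least $1/(2n^2)$. Use Theorem 10 with $A=\{1/(n+r):r\in J\}$ and $\delta=1/(2n)$. ∎

## VII. CONCLUSIONS

We have determined, up to constant factors in the exponent, how far the (1+1) EA with constant neutrality can outperform restarts in expected runtime. The bound $O(n^2\log n)$ obtained in [1] is the largest order for which restarts are always a polynomial substitute. Beyond it, the change of mutation rate caused by one extra bit can give a superpolynomial advantage, and at cubic time an exponential one. This suggests that comparisons of encodings should control the mutation rate per coding bit, since otherwise its effect may be attributed to the neutral layer.

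Our functions were designed to detect this change, and we make no claim that natural problems behave similarly. It remains open whether one non-coding bit can have such an effect on a unimodal function or on a classical combinatorial problem. The best constant in the exponent of Theorem 12 is also open.

## REFERENCES

[1] B. Doerr, M. Gnewuch, N. Hebbinghaus, and F. Neumann. A rigorous view on neutrality. In *Proc. of CEC '07*, pages 2591–2597. IEEE, 2007.

[2] B. Doerr, T. Jansen, D. Sudholt, C. Winzen, and C. Zarges. Mutation rate matters even when optimizing monotonic functions. *Evolutionary Computation*, 21(1):1–27, 2013.

[3] B. Doerr and A. J. Kelley. Fourier analysis meets runtime analysis: Precise runtimes on plateaus. In *Proc. of GECCO '23*, pages 1555–1564. ACM, 2023.

[4] C. Doerr and M. S. Krejca. Run time analysis for random local search on generalized majority functions. arXiv:2204.12770, 2022.

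[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 2nd edition, 1971.

[6] E. Galván-López and R. Poli. An empirical investigation of how and why neutrality affects evolutionary search. In *Proc. of GECCO '06*, pages 1149–1156. ACM, 2006.

[7] E. Galván-López and R. Poli. Some steps towards understanding how neutrality affects evolutionary search. In *Proc. of PPSN '06*, pages 778–787. Springer, 2006.

[8] J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127(1):57–85, 2001.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[10] J. Horn, D. E. Goldberg, and K. Deb. Long path problems. In *Proc. of PPSN '94*, pages 149–158. Springer, 1994.

[11] T. Jansen and I. Wegener. On the choice of the mutation probability for the (1+1) EA. In *Proc. of PPSN '00*, pages 89–98. Springer, 2000.

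[12] A. J. Kelley. All constant mutation rates for the (1+1) evolutionary algorithm. arXiv:2602.18989, 2026.

[13] A. J. Kelley. All mutation rates c/n for the (1+1) evolutionary algorithm. arXiv:2602.23573, 2026.

[14] J. Lengler and A. Steger. Drift analysis and evolutionary algorithms revisited. *Combinatorics, Probability and Computing*, 27(4):643–666, 2018.

[15] A. Rajabi and C. Witt. Self-adjusting evolutionary algorithms for multimodal optimization. In *Proc. of GECCO '20*. ACM, 2020. Full version: arXiv:2004.03266.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] R. Wang. Signed sensitivity of expected hitting time to mutation rate in the (1+1) EA: Per-state sign theorems and verifiable certificates for non-lumpable families. arXiv:2609.12510, 2026.

[18] C. Witt. Population size vs. runtime of a simple EA. In *Proc. of CEC '03*, pages 1996–2003. IEEE, 2003.
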